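# How Many Tasks Can Replay-based Continual Learning Acquire? A Tight Width Law via Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning theory explains forgetting between two tasks by the angle between their signal vectors. We ask how many tasks the same model can learn in a row. For a two-layer ReLU$^q$ convolutional neural network (CNN) of width $m$, with $q>2$ and small random initialization, the worst-case answer over well-conditioned task sequences is $\Theta((\log m)^{q-1})$. Below this horizon, gradient descent with two stored examples per task learns every such sequence and forgets nothing at any iteration. Above it, there is a sequence of almost orthogonal tasks whose last task keeps test error at least $1/2$ forever, under every replay schedule with stable steps and with any amount of data and memory. The cause is that small obtuse angles add up, and after an orthogonal history we locate the transition exactly. For the cubic activation, it occurs when the cosines between the new signal and the old ones sum to $-2\log m$. In a different order, the same $K$ tasks need only polynomial width, rather than width $\exp(\Theta(K^{1/(q-1)}))$.

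## 1. Introduction

A continual learner has to keep its old skills and remain able to acquire new ones. Neural networks can fail at both, through *catastrophic forgetting* (McCloskey & Cohen, 1989) and through *loss of plasticity* (Dohare et al., 2024). Replay of stored examples is a standard remedy in continual learning (CL), and even very small buffers help (Chaudhry et al., 2019b).

Wan et al. (2025) analyzed replay in a network that learns features. For two tasks, they found that acute and mildly obtuse angles between the signals are benign, and that replay widens the benign range. In their analysis, an obtuse second task is learned by neurons that the first task left unused. This suggests that the network could continue for as long as it has spare neurons, particularly if the tasks are nearly orthogonal.

We show that it can stop exponentially sooner. Each new feature displaces all the spare neurons slightly in a common direction. After polylogarithmically many tasks, they can all be on the wrong side of the next signal, and replay cannot bring them back. We determine when this happens, and prove that until then a minimal buffer suffices. Related work is discussed in Appendix A.

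### 1.1. Problem Setup

We use the data model of Cao et al. (2022) and Wan et al. (2025), with $K$ tasks of equal signal strength.

**Definition 1.1.** Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be unit vectors, and let $P$ be the orthogonal projection onto their span. An example of task $k$ has a uniform label $y\in\{\pm1\}$ and two patches. One patch is $y\mu_k$. The other is an independent noise vector $\xi\sim N(0,\sigma_p^2(I-P))$.

Task $k$ has a training set $S_k$ of $n$ independent examples, and $\mathrm{SNR}=1/(\sigma_p\sqrt d)$. The Gram matrix $G$ has entries $G_{ik}=\cos\theta_{i,k}=\langle\mu_i,\mu_k\rangle$. The sequence is *$\kappa$-conditioned* if $\kappa^{-1}I\preceq G\preceq\kappa I$. Such tasks do not contradict each other, since one filter per class can solve all of them. The test error of a network $f$ is $\mathbb P(yf(W,x)\le0)$.

### 1.2. Main Contributions

Define the *accumulated obtuseness* of the last task, and its critical value, by

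$$A=\sum_{k<K}(-\cos\theta_{k,K}),\qquad A_m=\frac{(q-2)(2\log m)^{(q-1)/2}}{\nu_q},\qquad \nu_q=\mathbb E|N(0,1)|^{q-1}.$$

For $q=3$, we have $A_m=2\log m$.

**Theorem 1.2 (Informal).** *Fix $q>2$ and $\kappa>1$. With probability $1-o(1)$ as $m\to\infty$:*

1. *Any $\kappa$-conditioned sequence of $K\le c(\log m)^{q-1}$ tasks is learned without forgetting by replaying two examples per task.*
2. *For $K\ge C(\log m)^{q-1}$, there is a $\kappa$-conditioned sequence that no stable replay schedule learns.*
3. *After orthogonal tasks, a task that is slightly obtuse to each of them is learned if $A\le(1-\delta)A_m$, and is never learned if $A\ge(1+\delta)A_m$.*

The theorem has three consequences.

- **Memory cannot replace width.** In the worst case, storing all the data gives the same order of horizon as storing two examples per task.
- **Benign pairs do not make a benign sequence.** In the hard sequence, every pairwise angle tends to $90^\circ$.
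- **Order has an exponential effect.** Moving one task of the hard sequence to the front raises the learnable length from $\Theta((\log m)^{q-1})$ to at least $m^c$.

## 2. Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$, $\Lambda=\sqrt{2\log m}$ and $T(b)=b^{2-q}/(q-2)$. Asymptotic statements refer to $m\to\infty$. Constants may depend on $q$, $\kappa$ and any fixed accuracy parameter.

**Neural Network Model.** The network has filters $w_{j,r}$ for $j\in\{\pm1\}$ and $r\in[m]$, initialized independently from $N(0,\sigma_0^2I)$. Its output is

$$f(W,x)=\frac1m\sum_{j,r}j\left[\langle w_{j,r},x^{(1)}\rangle_+^q+\langle w_{j,r},x^{(2)}\rangle_+^q\right].$$

On task $k$, we have $yf(W,x)=M_{k,y}+y\psi(W,\xi)$, where

$$M_{k,y}=\frac ym\sum_{j,r}j\langle w_{j,r},y\mu_k\rangle_+^q,\qquad \psi(W,\xi)=\frac1m\sum_{j,r}j\langle w_{j,r},\xi\rangle_+^q .$$

Task $k$ is *learned* at $W$ if both signal margins $M_{k,\pm1}$ are at least $1$.

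An example $e$ has task $k(e)$, label $y_e$, noise $\xi_e$ and loss $\ell_e=\ell(y_ef(W,x_e))$, where $\ell(z)=\log(1+\exp(-z))$. We write $\ell'_e$ for $\ell'$ at the same point.

**Training Algorithm.** A *replay schedule* has one phase per task. Phase $k$ starts at iterate $t_k$ and consists of steps

$$W^{t+1}=\alpha_t\Big(W^t-\sum_{e\in S_1\cup\dots\cup S_k}\eta_{e,t}\nabla\ell_e(W^t)\Big),\qquad \eta_{e,t}\ge0,\quad 0<\alpha_t\le1. \tag{2.1}$$

The coefficients may depend arbitrarily on the data, the signals and the initialization. This covers minibatches, weight decay, full replay, mid-angle sampling, GEM (Lopez-Paz & Ranzato, 2017) and A-GEM (Chaudhry et al., 2019a). The schedule is *stable* if at every step

$$\frac qm\Big(\sum_e\eta_{e,t}\Big)\max_{j,r,i}|\langle w^t_{j,r},\mu_i\rangle|^{q-2}\le1. \tag{2.2}$$

Wan et al. (2025, Lemma F.1) use the same kind of bound to prevent overshooting.

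Our positive results use one particular schedule, *two-example replay*. Its buffer $\mathcal B_k$ keeps one arbitrary example of each label from each of $S_1,\dots,S_{k-1}$. Phase $k$ runs gradient descent with step size $\eta$ on

$$\Phi_k=\frac\beta n\sum_{e\in S_k}\ell_e+\sum_{e\in\mathcal B_k}\ell_e ,$$

and ends at the first iterate with $\sum_{e\in S_k\cup\mathcal B_k}\ell_e\le1/20$.

## 3. Main Results

Put $\iota=\log(mnK)$ and $R=mnd\log(1/\sigma_0)$. Only the positive results need the following condition.

**Condition 3.1.** *For a sufficiently large constant $C$:*

1. *The sequence is $\kappa$-conditioned and $K\le m$.*
2. *$d\ge CK^2n^2\iota$, $n\ge C\iota$ and $n\cdot\mathrm{SNR}^q\ge C\iota^{(q-2)/2}$.*
3. *$\beta=R^{-4q}$ and $\eta,\sigma_0\le R^{-C}$.*

The SNR requirement is the single-task requirement $n\cdot\mathrm{SNR}^q=\widetilde\Omega(1)$ of Cao et al. (2022). The third item can be met with $\eta$ and $\sigma_0$ inverse polynomial in $mnd$.

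We say that two-example replay *succeeds* if both of the following hold.

- All phases end, within $R^{4q+3}\sigma_0^{2-q}/\eta$ steps in total.
- For every $k$, at every iterate from the end of phase $k$ onward, task $k$ is learned and has test error at most $\exp(-R)$.

**Theorem 3.2 (Learning without forgetting).** *There is $c=c(q,\kappa)>0$ such that, under Condition 3.1, two-example replay is stable and succeeds with probability $1-o(1)$ in each of the following cases:*

- *(a) $K\le c(\log m)^{q-1}$.*
- *(b) $K\le m^c$ and $\sum_{i<k}|\cos\theta_{i,k}|\le\kappa$ for every $k$.*

Both cases allow any mixture of acute and obtuse angles. The next theorem shows that the order in (a) is optimal.

**Theorem 3.3 (Permanent loss of plasticity).** *Fix $\delta>0$ and let $\sigma_0\le1/\log m$. Suppose that all pairwise angles are at least $90^\circ$, and that one of the following holds:*

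- *$A\ge(2+\delta)A_m$.*
- *$A\ge(1+\delta)A_m$ and $\mu_1,\dots,\mu_{K-1}$ are orthogonal.*

*With probability $1-o(1)$ over the initialization, every stable replay schedule has the following property. If each task $k<K$ is learned at some iterate $t\le t_K$, then at all iterates $t\ge t_K$ we have $M_{K,\pm1}\le0$, and the test error on task $K$ is at least $1/2$.*

This theorem places no condition on $n$, the noise level or the training time. For orthogonal histories, its constant is exact.

**Theorem 3.4 (Sharpness).** *Fix $\delta\in(0,1)$ and assume Condition 3.1. Let $\mu_1,\dots,\mu_{K-1}$ be orthogonal and $\log K=o(\log m)$. Suppose that $0\le-\cos\theta_{k,K}=o(1)$ uniformly in $k<K$. If $A\le(1-\delta)A_m$, then two-example replay is stable and succeeds with probability $1-o(1)$.*

To complete the width law, take $\lambda=1-1/\kappa$ and orthonormal vectors $\mu_1,\dots,\mu_{K-1},\mu_\perp$, and set

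$$\mu_K=-\frac{\lambda}{\sqrt{K-1}}\sum_{k<K}\mu_k+\sqrt{1-\lambda^2}\,\mu_\perp. \tag{3.1}$$

The eigenvalues of $G$ lie in $\{1,1\pm\lambda\}$, so this sequence is $\kappa$-conditioned. It has $A=\lambda\sqrt{K-1}$.

**Corollary 3.5.** *Let $K_m=(A_m/\lambda)^2=\Theta((\log m)^{q-1})$. For the sequence (3.1), each of the following holds with probability $1-o(1)$.*

1. *If $K\le(1-\delta)K_m$, two-example replay succeeds under Condition 3.1.*
2. *If $K\ge(1+\delta)K_m$ and $\sigma_0\le1/\log m$, no stable replay schedule learns each task in its own phase.*
3. *If $\mu_K$ is presented first and $K\le m^c$, two-example replay succeeds under Condition 3.1.*

*Proof.* Item 1 follows from Theorem 3.2(a) when $K\le c(\log m)^{q-1}$, and from Theorem 3.4 otherwise. Item 2 follows from Theorem 3.3. In the order of item 3, every sum $\sum_{i<k}|\cos\theta_{i,k}|$ is at most $\lambda$, so Theorem 3.2(b) applies. ∎

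## 4. Proof Roadmap

Let $\bar\sigma_t=\sigma_0\prod_{t'<t}\alpha_{t'}$. For a neuron $(j,r)$, put $z_k^t=j\langle w^t_{j,r},\mu_k\rangle/\bar\sigma_t$. The initial vectors $g=z^0$ of the $2m$ neurons are independent with law $N(0,G)$. Define

$$s_{e,t}=\frac qm\bar\sigma_t^{\,q-2}\eta_{e,t}|\ell'_e(W^t)|,\qquad s_{k,y,t}=\sum_{e\in S_k,\ y_e=y}s_{e,t}.$$

Taking inner products in (2.1) gives the signal part of the decomposition of Cao et al. (2022):

$$z^t=g+G\gamma^t,\qquad \gamma^0=0,\qquad \gamma_k^{t+1}=\gamma_k^t+\sum_{y=\pm1}s_{k,y,t}\,(jy\,z_k^t)_+^{q-1}. \tag{4.1}$$

We call $\sum_{t'<t}s_{k,y,t'}$ the *clock* of $(k,y)$. All neurons share the same clocks, and every coefficient $\gamma_k$ is nondecreasing.

The exponent can be anticipated as follows. A neuron that starts at $z_k=b>0$ becomes large when the clock reaches about $T(b)$. The best neuron starts near $\Lambda$, so a new feature costs about $T(\Lambda)$ clock units. Meanwhile a typical neuron moves by about $\nu_qT(\Lambda)$ along $\mu_k$. After $K$ orthogonal tasks, the common displacement has length of order $\sqrt K\,T(\Lambda)$. It overtakes the best initial advantage $\Lambda$ when $K\asymp\Lambda^{2(q-1)}$.

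### 4.1. Proof Sketch for Loss of Plasticity

Write $a_k=-\cos\theta_{k,K}$. When the last task arrives, a neuron has $z_K=g_K-D$, where $D=\sum_{k<K}a_k\gamma_k^{t_K}$.

**Lemma 4.1 (Drift).** *Fix $\epsilon\in(0,1)$. Suppose that $\sigma_0\le1/\log m$ and that all pairwise angles are at least $90^\circ$. Put $\chi=1$ if the first $K-1$ signals are orthogonal, and $\chi=1/2$ otherwise. With probability $1-o(1)$, for every schedule that is stable before $t_K$ and has learned each task $k<K$ by then, every neuron satisfies*

$$D\ge\big((1-\epsilon)\chi A/A_m-\epsilon\big)\Lambda .$$

Above the threshold, all neurons therefore have $z_K<0$. Replay pushes them further down, and a stable step on task $K$ cannot carry them across zero. Appendix C gives the proofs.

### 4.2. Proof Sketch for Two-example Replay

Here $\bar\sigma_t=\sigma_0$. The *main clocks* of task $k$ are the parts of its two clocks accumulated during phase $k$, and $\hat\gamma_k$ is the corresponding part of $\gamma_k$. The *replay clock* $\tau_{\rm rep}$ is the sum of all other clock increments. The next two lemmas assume Condition 3.1 and the event $\mathcal E$ of Lemma B.1.

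**Lemma 4.2 (Two reserve neurons suffice).** *Fix $\epsilon\in(0,1)$, and let $h\ge1$ satisfy $T(h)\le1/4$. Suppose that phases $1,\dots,k-1$ have ended with main clocks at most $1$. Suppose that at $t_k$ each sign $j$ has two neurons with $\max_{i\le k}|z_i|\le R$, whose values $b_1,b_2$ of $z_k$ satisfy $b_2\ge h$ and $b_1\ge(1+\epsilon)b_2$. Then phase $k$ ends with main clocks at most $(1+\epsilon)T(h)$.*

The difficulty is that replay may divert a neuron after it has grown large. We show that each such growth lowers the objective by a definite amount. While a label is stalled, the objective has only two possible plateau values, so the label cannot stall again after two growths.

It remains to keep reserve neurons available. Let $p\in\{2(q-1),\infty\}$. A list of tasks has *interaction bound* $C_0\ge1$ if the strictly lower triangular part $\Gamma$ of its Gram matrix satisfies

$$\|\Gamma x\|_p+\|x\|_p\le C_0\|x\|_{p/(q-1)}\quad\text{for all }x. \tag{4.2}$$

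**Lemma 4.3 (Reserve neurons stay dormant).** *Suppose that the first $k-1$ tasks have interaction bound $C_0$, and that their phases have ended with main clocks at most $\bar\tau\le1$. Let $1\le\rho\le\Lambda$ satisfy $2C_0\bar\tau(3\rho)^{q-1}\le\rho$. Take a neuron with $\|g_{<k}\|_p\le\rho$. For $i<k$, let $Z_i$ be the largest $|z_i^t|$ over the steps of phase $i$, or $0$ if there are none. Then for all $t\le t_k$,*

$$\|Z\|_p\le3\rho,\qquad \max_{i<k}|z_i^t|\le R,\qquad \|\gamma^t-\hat\gamma^t\|_1\le R^{-2}.$$

*If the first $k$ tasks have interaction bound $C_0$, then also $|z_k^{t_k}-g_k|\le2\rho$.*

For $p=2(q-1)$, an inequality of Christ and Kiselev gives (4.2) for every $\kappa$-conditioned sequence, with $C_0$ independent of $K$. A typical neuron has $\|g\|_p\asymp K^{1/p}$. So Lemma 4.3 applies up to $K\asymp(\log m)^{q-1}$, which matches the drift calculation. Appendices D and E give the proofs.

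## 5. Conclusion and Future Work

In this model, width $\exp(\Theta(K^{1/(q-1)}))$ is necessary and sufficient for replay to learn all well-conditioned sequences of $K$ tasks. Two examples per task are enough for retention, and the limit comes from the drift of unused neurons.

The results are asymptotic in $m$ and concern worst-case sequences, a fixed second layer and no biases. The positive results use a polynomially small initialization and give the buffer a polynomially large relative weight. The negative result does not cover resets, overshooting steps or adaptive optimizers. It remains open how far these extend the horizon.

## A. Related Work

### A.1. Feature Learning Theory

The race among randomly initialized neurons under a polynomial activation is central to Allen-Zhu & Li (2020) and Cao et al. (2022). Our noise estimate follows the latter. The closest work is Wan et al. (2025), from which we take the model, the role of angles, and the observation that an obtuse task recruits unused neurons. They treat negative preactivations as having reached zero by the end of a task. We track their finite-time movement instead, which determines the exponent $q-1$.

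Ding et al. (2026) study full replay for many nonnegatively correlated tasks with the activation $z^3$, where failure is caused by noise. Our obstruction is present even without noise. The norm bound in Lemma D.1 adapts the perceptron argument of Novikoff (1962), which Brutzkus et al. (2018) applied to two-layer networks.

### A.2. Theoretical Analysis of CL

Taheri et al. (2025) bound forgetting for quadratic networks in the kernel regime. Schliserman et al. (2026) study homogeneous networks through sequential projections. Chen et al. (2022) prove memory lower bounds, whereas Theorem 3.3 allows unlimited memory.

On plasticity, Joudaki et al. (2026) identify invariant manifolds that gradient methods cannot leave once they have entered. Kim & Ghasemi (2026) show that plasticity loss vanishes at infinite width in the kernel regime, and leave feature learning open. Hernandez-Garcia et al. (2026) observe diminishing returns from model size in language models. To our knowledge, matching bounds on the number of tasks that a feature-learning network can acquire with replay have not appeared before.

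## B. Preliminary Lemmas

**Lemma B.1.** *Let $\zeta=4\sigma_p\sqrt{d\iota}$. Under Condition 3.1, the following event $\mathcal E$ has probability $1-o(1)$. Every $S_k$ contains at least $n/4$ examples of each label, and for all examples $e$ and all neurons,*

$$\sum_{e'}|\langle\xi_e,\xi_{e'}\rangle|\le3\sigma_p^2d,\qquad|\langle w^0_{j,r},\xi_e\rangle|\le\sigma_0\zeta,\qquad\|w^0_{j,r}\|_2\le2\sigma_0\sqrt d .$$

*Proof.* Hoeffding's inequality gives the label counts. Chi-square tails give $\|\xi_e\|_2^2\le2\sigma_p^2d$ and the last bound. Conditionally on $\xi_e$, Gaussian tails give the middle bound and $|\langle\xi_e,\xi_{e'}\rangle|\le4\sigma_p^2\sqrt{d\iota}$ for $e'\ne e$. Each of these fails with probability at most $2\exp(-4\iota)$. Take a union bound and use $d\ge CK^2n^2\iota$. ∎

**Lemma B.2 (Christ & Kiselev, 2001).** *Let $p>2$, and let $\Gamma$ be the strictly lower triangular part of a square matrix $G$. Then $\|\Gamma x\|_p\le C_p\|G\|_2\|x\|_2$, where $C_p=2/(1-2^{1/p-1/2})$.*

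*Proof.* We include the argument for completeness, by induction on the size. Let $\|x\|_2=1$, and let $l$ be the first index with $\sum_{i\le l}x_i^2\ge1/2$. Both $x_{<l}$ and $x_{>l}$ have squared norm at most $1/2$. By induction, the two corresponding diagonal blocks of $\Gamma$ together contribute at most $2^{1/p-1/2}C_p\|G\|_2$ in $\ell_p$ norm. The rest of $\Gamma x$ is the sum of a restriction of $Gx_{<l}$ and a restriction of $x_l$ times column $l$ of $G$. Each has norm at most $\|G\|_2$. ∎

## C. Proof of Loss of Plasticity

In this section, $G_{ik}\le0$ for $i\ne k$. By (4.1), other tasks can only decrease $z_k$. By (2.2), the increment of $\gamma_k$ in one step is at most $|z_k|$. Hence

$$z_k^t\le0\quad\Longrightarrow\quad z_k^{t+1}\le0. \tag{C.1}$$

*Proof of Lemma 4.1.* Let $\epsilon'>0$ be small. Call a task $k<K$ *regular* if every neuron has $g_k\le(1+\epsilon')\Lambda$. A task is irregular with probability at most $2m^{-2\epsilon'}$. By Markov's inequality, with probability $1-o(1)$ the sum of $a_k$ over irregular tasks is at most $m^{-\epsilon'}A$.

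**Each regular task advances both clocks.** When task $k$ is learned, for each $y$ some neuron of sign $y$ has $z_k\ge1/\sigma_0$. By (C.1), this coordinate was positive at all earlier times. It therefore obeyed $z_k^{t+1}\le z_k^t\big(1+s_{k,y,t}(z_k^t)^{q-2}\big)$. Since $(1+x)^{2-q}\ge1-(q-2)x$, this gives $T(z_k^{t+1})\ge T(z_k^t)-s_{k,y,t}$. So at $t_K$, both clocks of a regular task are at least

$$\tau_0=T((1+\epsilon')\Lambda)-T(1/\sigma_0)=(1-O(\epsilon'))T(\Lambda).$$

**The clocks move every neuron.** Define

$$\varphi(x)=\min\{|x|,b_0\}^{q-1}\ \text{ if }\chi=1,\qquad \varphi(x)=\min\{(-x)_+,b_0\}^{q-1}\ \text{ if }\chi=1/2.$$

Choose the constant $b_0$ so that $\mathbb E\varphi(N(0,1))\ge(1-\epsilon')\chi\nu_q$. We claim that for every neuron and every regular $k$,

$$\gamma_k^{t_K}\ge(1-\epsilon')^{q-1}\tau_0\,\varphi(g_k). \tag{C.2}$$

Suppose that $g_k<0$, and put $b=\min\{|g_k|,b_0\}$. If $\gamma_k^{t_K}\ge\epsilon'b$, then (C.2) holds because $\tau_0\to0$. Otherwise $z_k^t\le g_k+\gamma_k^t\le-(1-\epsilon')b$ for all $t\le t_K$, and (4.1) gives (C.2). If $g_k\ge0$, only the case $\chi=1$ needs proof. In that case $z_k^t=g_k+\gamma_k^t\ge g_k$ for $t\le t_K$, and (4.1) again gives (C.2).

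**Concentration.** Write $G=I-N$, where $N$ has nonnegative entries. For any vector $x$, we have $|x^\top Nx|\le|x|^\top N|x|\le\|x\|_2^2$, because $G\succeq0$. Thus $\|G\|_2\le2$ and $\|a\|_2\le2$. It follows that $\sum_ka_k\varphi(g_k)$ is an $O(1)$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, with probability $1-o(1)$ it is at least $(1-\epsilon')\chi\nu_qA-O(\Lambda)$ for all $2m$ neurons.

Irregular tasks contribute at most $b_0^{q-1}m^{-\epsilon'}A$ to this sum. Multiplying (C.2) by $a_k$ and summing over regular tasks gives

$$D\ge(1-O(\epsilon'))\chi\nu_qT(\Lambda)A-o(\Lambda).$$

Since $\nu_qT(\Lambda)A_m=\Lambda$, the lemma follows for small $\epsilon'$. All the events used depend only on the initialization. ∎

*Proof of Theorem 3.3.* The probability that some neuron has $g_K>\Lambda$ is $O(1/\Lambda)$. By Lemma 4.1 with small $\epsilon$, every neuron has $D>\Lambda$. Hence all $z_K^{t_K}$ are negative, and by (C.1) they remain nonpositive. So $\langle w_{y,r},y\mu_K\rangle\le0$ for all $y$ and $r$, which gives $M_{K,y}\le0$. On a fresh example, $yf\le y\psi(W,\xi)$. The label is uniform and independent of $\xi$, so $\mathbb P(yf\le0)\ge1/2$. ∎

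## D. Analysis of Two-example Replay

We assume Condition 3.1 and work on $\mathcal E$. Note that $\sigma_p\sqrt d\le n$ and $R\ge mK^2n^3$. Every exponent of $R$ below depends only on $q$, and $C$ is chosen after these exponents.

### D.1. Bounds on the Weights and the Replay Clock

Let $\omega_e$ be the weight of example $e$ in the current objective, so that $\sum_e\omega_e\le R$. Define

$$Q_{k,y}=\frac1m\sum_{j,r}\langle w_{j,r},y\mu_k\rangle_+^{q-1},\qquad V=\sum_e\omega_e|\ell_e'|\,Q_{k(e),y_e},\qquad U=(jPw_{j,r})_{j,r}.$$

Since the $\ell_q$ norm is at most the $\ell_{q-1}$ norm,

$$|M_{k,y}|^{(q-1)/q}\le m^{1/q}Q_{k,y}. \tag{D.1}$$

Choose $v$ in the signal span with $\langle v,\mu_k\rangle=1$ for all $k$. Then $\|v\|_2^2\le\kappa K$. Each step adds nonnegative multiples of the signals to the vectors $U_{j,r}$, and the coefficients sum to $\eta qV_t$. So $\sum_{j,r}\langle U_{j,r},v\rangle$ increases by exactly $\eta qV_t$. Using Cauchy–Schwarz and $\sqrt{2m\kappa K}\le R$, we get

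$$\eta\sum_{t'<t}V_{t'}\le R\|U^t-U^0\|_F,\qquad\|\nabla\Phi_k(W^t)\|_F\ge\frac{V_t}R,\qquad\|U^{t+1}-U^t\|_F\le\eta qV_t. \tag{D.2}$$

**Lemma D.1.** *Suppose that all main clocks are at most $1$ at iterate $t$. Then:*

1. *$|\langle w^t_{j,r},\xi_e\rangle|\le2\sigma_0\zeta$, $|\psi(W^t,\xi_e)|\le\sigma_0$ and $\|(I-P)w^t_{j,r}\|_2\le3\sigma_0\sqrt d$ for all neurons and examples.*
2. *$\eta t\le R^3\sigma_0^{2-q}/\beta$.*
3. *$\|U^t\|_F\le R^3$, $\eta\sum_{t'<t}V_{t'}\le R^4$ and $\tau_{\rm rep}\le R^5\sigma_0^{q-2}$.*
4. *Each earlier step is stable and lowers its objective $\Phi_k$ by at least $\frac\eta2\|\nabla\Phi_k\|_F^2$. Every task whose phase has ended is learned at $W^t$.*

*Proof.* We use induction on $t$. The case $t=0$ follows from $\mathcal E$. Assume the claims at all earlier iterates.

*Item 1.* By the induction hypothesis and the size of one step, $\tau_{\rm rep}\le1/n$ at $t$. The function $\log|\ell'|$ is 1-Lipschitz. So at earlier iterates, examples with the same task and label have values of $|\ell_e'|$ within a factor $2$. Each example therefore has $\sum_{t'<t}s_{e,t'}\le8/n+1/n$. The update of the noise component is

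$$(I-P)(w_{j,r}^{t'+1}-w_{j,r}^{t'})=\sigma_0\sum_ejy_es_{e,t'}\big(\langle w^{t'}_{j,r},\xi_e\rangle/\sigma_0\big)_+^{q-1}\xi_e .$$

The SNR condition gives $(9/n)(2\zeta)^{q-1}\le\zeta/(3\sigma_p^2d)$. By $\mathcal E$, each $\langle w_{j,r},\xi_e\rangle$ has thus changed by at most $\sigma_0\zeta$. Likewise, $(I-P)w_{j,r}$ has moved by at most $3\sigma_0Kn\sqrt\iota\le\sigma_0\sqrt d$. Finally, $|\psi|\le(2\sigma_0\zeta)^q\le\sigma_0$.

*Item 2.* Whenever a step is taken, the stopping rule fails. Since $|\ell_e'|=1-\exp(-\ell_e)$, some example in the objective then has $|\ell'_e|\ge1/R$. So the step adds at least $\sigma_0^{q-2}\eta\beta/R^2$ to the sum of all clocks. That sum is at most $2K+1\le R$.

*Item 3.* By homogeneity, one step increases $\|U\|_F^2$ by

$$2\eta q\sum_e\omega_e|\ell_e'|M_{k(e),y_e}+\|U^{t'+1}-U^{t'}\|_F^2 .$$

If $M\le R$, then (D.1) gives $M\le(mR)^{1/q}Q\le RQ$. If $M>R$, then $|\ell'_e|M\le R\exp(1-R)$. Because $\exp(-R)\le\sigma_0^m$, item 2 shows that terms of the second kind contribute at most $1$ over all steps. Also $V_{t'}\le R^{3q}$, so (D.2) bounds the squared increment by $\eta V_{t'}$.

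Put $x=\|U^t\|_F$. Summing over steps, and using (D.2) and $\|U^0\|_F\le1$, gives

$$x^2\le2+(2qR+1)R(x+1).$$

Hence $x+1\le R^3$ and $\eta\sum_{t'<t} V_{t'}\le R^4$. At earlier iterates, buffered tasks are learned, so (D.1) gives $Q\ge1/R$ for them. Thus

$$\sum_{e\in\mathcal B_k}|\ell'_e|\le RV, \tag{D.3}$$

which gives the bound on $\tau_{\rm rep}$.

*Item 4.* Stability follows from item 3. Between consecutive iterates, filters have norm at most $2R^3$ and patches have norm at most $R$. As $q>2$, the objective is twice continuously differentiable, and its Hessian there has norm at most $R^{8q}\le1/\eta$. This gives the descent inequality.

At the start of a phase, the buffer loss is at most $1/20$ by the preceding stopping rule. The new task contributes at most $\beta(2+R^{3q})\le1/20$. So $\Phi_k\le1/10$ throughout the phase. Every buffered example therefore has margin at least $2$, and signal margin at least $1$. When the phase ends, the stopping rule gives the same bound for $S_k$. ∎

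**Corollary D.2.** *If all phases end with main clocks at most $1$, then two-example replay is stable and succeeds.*

*Proof.* Only the test error remains to be checked. For fresh noise $\xi$, each $\langle w_{j,r},\xi\rangle$ is a centered Gaussian with standard deviation at most $3\sigma_0\sigma_p\sqrt d\le1/R$. Hence $\mathbb P(|\psi|\ge1)\le4m\exp(-R^2/8)\le\exp(-R)$. ∎

### D.2. Learning a New Task

*Proof of Lemma 4.2.* If the main clocks of task $k$ never exceed $(1+\epsilon)T(h)$, the phase ends by Lemma D.1(2). Suppose instead that one of them first exceeds this value at iterate $t^*$. Call its label $y$ and its value $\tau(t)$. Lemma D.1 applies up to $t^*$. Put

$$H_t=\max_r\langle w^t_{y,r},y\mu_k\rangle_+,\qquad H_0=R^{-(q+6)/(q-2)},\qquad Q_0=H_0^q/R^4 .$$

**Step 1: The two reserve neurons grow at separated clock values.** Take one of the two neurons of sign $y$, with starting value $b$. Put $x_t=b+\gamma_k^t$ and $E_t=\sum_{i<k}(\gamma_i^t-\gamma_i^{t_k})$. By (4.1),

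$$|z_k^t-x_t|\le E_t,\qquad\max_{i<k}|z_i^t|\le R+x_t+E_t .$$

Let $t(b)$ be the first iterate up to $t^*$ with $x_t>2H_0/\sigma_0$, or $t^*$ if there is none. We claim that $E_t\le x_t/R$ for $t\le t(b)$. If this holds before $t$, then

$$E_t\le\tau_{\rm rep}\max_{t'<t}(3Rx_{t'})^{q-1}\le R^5(3R)^{q-1}(2H_0)^{q-2}x_t\le x_t/R,$$

so the claim follows by induction.

In particular, $z_k^t=(1+O(1/R))x_t>0$, so only label $y$ contributes to $\gamma_k$. For $t<t(b)$, we have $s_{k,y,t}x_t^{q-2}=O(\eta)$. A Taylor expansion then gives $T(x_t)-T(x_{t+1})=(1+O(1/R))s_{k,y,t}$. Summing,

$$\tau(t(b))=(1+O(1/R))\big(T(b)-T(x_{t(b)})\big)<\tau(t^*).$$

Hence $t(b)<t^*$ and $x_{t(b)}>2H_0/\sigma_0$. It follows that $H_{t(b)}\ge H_0$ and $\tau(t(b))=(1+O(1/R))T(b)$.

Recall that $h\le b_2$ and $(1+\epsilon)b_2\le b_1\le R$. The clock $\tau$ therefore advances by $\Omega(T(R))\ge R^{-q}$ on each of the three intervals

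$$[t_k,t(b_1)),\qquad[t(b_1),t(b_2)),\qquad[t(b_2),t^*).$$

**Step 2: Each interval visits one of two plateaus.** Call a step *idle* if $Q_{k,y}\le Q_0$ and $V\le\beta Q_0^2/R$. At any other step,

$$\sum_{e\in S_k,\,y_e=y}\omega_e|\ell'_e|\le RV/Q_0^2 .$$

Indeed, the left side is at most $V/Q_0$ if the first condition fails, and it is always at most $\beta$. By Lemma D.1(3), non-idle steps add at most $\sigma_0^{q-2}R^5/Q_0^2<R^{-q}$ to $\tau$. So each of the three intervals contains an idle step.

At an idle step, the buffer loss is at most $\beta Q_0$. This follows from (D.3) and the inequality $\ell\le2|\ell'|$, valid when $|\ell'|\le1/2$. For each label $y'$ of task $k$, there are two cases.

- If $Q_{k,y'}\le Q_0$, then $|M_{k,y'}|\le Q_0$ by (D.1). Every example with this label has loss within $2Q_0$ of $\log2$.
- Otherwise, every example with this label has $|\ell'_e|\le nV/(\beta Q_0)\le Q_0$, and so has loss at most $2Q_0$.

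Label $y$ is in the first case. Let $\pi$ be the fraction of $S_k$ with label $y$. Then at every idle step,

$$\Phi_k\text{ is within }3\beta Q_0\text{ of }\beta\log2\text{ or of }\pi\beta\log2. \tag{D.4}$$

**Step 3: Each growth leaves a plateau for good.** At an idle step, $H_t\le(mQ_0)^{1/(q-1)}\le H_0/4$. Between two successive idle steps chosen in Step 2, $H_t$ reaches $H_0$. One step changes it by at most $\eta qV_t\le H_0/4$. So between them there is a run of steps with $H_0/2<H_t<H_0$, along which $W$ travels a distance of at least $H_0/4$.

On this run, $M_{k,y}\le H_0^q\le1$. Thus $|\ell_e'|\ge1/9$ for the at least $n/4$ examples of $S_k$ with label $y$. By (D.2),

$$\|\nabla\Phi_k\|_F\ge\frac{\beta(H_0/2)^{q-1}}{36mR}\ge\frac{\beta H_0^{q-1}}{R^3}.$$

By Lemma D.1(4), the run lowers $\Phi_k$ by at least $\beta H_0^q/(8R^3)>6\beta Q_0$. Since $\Phi_k$ never increases, its values at the three idle steps differ pairwise by more than $6\beta Q_0$. This contradicts (D.4). ∎

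### D.3. Behavior of the Reserve Neurons

*Proof of Lemma 4.3.* Let $Z_i(t)$ be the maximum defining $Z_i$, restricted to steps before $t$. We use induction on $t\le t_k$. Suppose that $\|Z(t)\|_p\le3\rho$, and that $\max_{i<k}|z_i^{t'}|\le R$ for $t'<t$. Then (4.1) gives $\hat\gamma_i^t\le2\bar\tau Z_i(t)^{q-1}$. Together with Lemma D.1(3), this yields

$$\|\hat\gamma^t\|_{p/(q-1)}\le2\bar\tau(3\rho)^{q-1}\le\rho/C_0,\qquad\|\gamma^t-\hat\gamma^t\|_1\le\tau_{\rm rep}R^{q-1}\le R^{-2}.$$

Consequently $|z_i^t|\le\rho+K\rho+1\le R$ for $i<k$.

During phase $i$, the coefficients $\hat\gamma_l$ with $l<i$ are already final, and those with $l>i$ vanish. So, coordinatewise,

$$Z(t+1)\le|g_{<k}|+|\Gamma\hat\gamma^t|+\hat\gamma^t+R^{-2}.$$

By (4.2), $\|Z(t+1)\|_p\le\rho+\rho+KR^{-2}\le3\rho$. This closes the induction.

Finally, if (4.2) holds for the first $k$ tasks, then $|z_k^{t_k}-g_k|\le|(\Gamma\hat\gamma^{t_k})_k|+R^{-2}\le2\rho$. ∎

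## E. Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* In case (a), take $p=2(q-1)>2$. Lemma B.2 gives (4.2) with $C_0=1+C_p\kappa$. In case (b), take $p=\infty$ and $C_0=1+\kappa$. Set

$$h=\frac{\sqrt{\log m}}{8\sqrt\kappa},\qquad\bar\tau=2T(h),\qquad\rho=c_1h,$$

where the constant $c_1\le1/2$ is small enough that $2C_0\bar\tau(3\rho)^{q-1}\le\rho$.

For small $c$, a neuron satisfies $\|g_{<k}\|_p\le\rho$ with probability at least $3/4$. In case (a), this is Markov's inequality, since $\mathbb E\|g\|_p^p=O(K)$ and $\rho^p=\Theta((\log m)^{q-1})$. In case (b), the failure probability is at most $2K\exp(-\rho^2/2)$.

Given $g_{<k}$, the coordinate $g_k$ is Gaussian with variance in $[1/\kappa,1]$. Its conditional mean lies in $[-h,h]$ with probability $1-o(1)$. In that event, its conditional density on $[2h,7h]$ is at least $(2\pi)^{-1/2}\exp(-32\kappa h^2)=(2\pi m)^{-1/2}$. So each of the events

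$$\{\|g_{<k}\|_p\le\rho,\ g_k\in[2h,3h]\},\qquad\{\|g_{<k}\|_p\le\rho,\ g_k\in[6h,7h]\}$$

has probability at least $m^{-1/2}$. With probability at least $1-4K\exp(-\sqrt m)$, neurons of both kinds exist for every task and both signs.

Now use induction on $k$, assuming that the earlier phases ended with main clocks at most $\bar\tau$. By Lemma 4.3, the two neurons reach phase $k$ with $b_2\in[h,4h]$, $b_1\in[5h,8h]$ and $\max_{i\le k}|z_i|\le R$. Lemma 4.2 with $\epsilon=1/4$ shows that phase $k$ ends with main clocks at most $\bar\tau$. Corollary D.2 completes the proof. ∎

*Proof of Theorem 3.4.* Fix $\epsilon>0$ small compared with $\delta$. Choose $\rho=o(\Lambda)$ such that $1+\sqrt{\log K}+\Lambda\max_ka_k=o(\rho)$.

**The first $K-1$ tasks.** These have interaction bound $1$ for $p=\infty$. Set $h=(1-4\epsilon)\Lambda$ and $\bar\tau=(1+\epsilon)T(h)$. The hypothesis on $\rho$ in Lemma 4.3 holds because $\rho=o(\Lambda)$.

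Fix $k<K$. With probability at least $m^{-(1-\epsilon)^2-o(1)}$, a neuron has $\|g_{<k}\|_\infty\le\rho$ and $|g_k-(1-\epsilon)\Lambda|\le1$. The same holds with $(1-3\epsilon)\Lambda$ as the target value. So with probability $1-o(1)$, both kinds exist for every $k<K$ and both signs. As in the preceding proof, Lemmas 4.3 and 4.2 show that these phases end with main clocks at most $\bar\tau=(1+O(\epsilon))T(\Lambda)$.

**The drift of a typical neuron.** Write $g_k=-a_kg_K+\tilde g_k$ for $k<K$. The vector $\tilde g$ is independent of $g_K$, and its coordinates have variance at most $1$. Call a neuron *typical* if

$$\|\tilde g\|_\infty\le\rho/2,\qquad\sum_{k<K}a_k|\tilde g_k|^{q-1}\le(1+\epsilon)\nu_qA .$$

By Markov's inequality and a union bound, this has probability at least $\epsilon/3$.

Consider a typical neuron with $0\le g_K\le\Lambda$. It has $\|g_{<K}\|_\infty\le\rho$, so Lemma 4.3 gives $Z_k\le3\rho$. Uniformly in $k<K$, we then have $\hat\gamma_k\le2\bar\tau Z_k^{q-1}=o(Z_k)$. During phase $k$, we also have $|z_k-g_k|\le\hat\gamma_k+R^{-2}$.

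If $|g_k|\ge1/R$, it follows that $z_k=(1+o(1))g_k$ throughout that phase. Only one label then contributes, so $\hat\gamma_k\le(1+o(1))\bar\tau|g_k|^{q-1}$. If $|g_k|<1/R$, then $\hat\gamma_k\le1/R$. Therefore

$$D\le(1+o(1))\,\bar\tau\sum_{k<K}a_k|g_k|^{q-1}+1 .$$

By Minkowski's inequality,

$$\Big(\sum_{k<K}a_k|g_k|^{q-1}\Big)^{\frac1{q-1}}\le\big((1+\epsilon)\nu_qA\big)^{\frac1{q-1}}+\Lambda\Big(\sum_{k<K}a_k^q\Big)^{\frac1{q-1}}.$$

The last term is $o(\Lambda)$, since $\|a\|_2\le1$, $\max_ka_k=o(1)$ and $q>2$. Using $A=O(\Lambda^{q-1})$, we obtain $D\le(A/A_m+O(\epsilon))\Lambda$. By Lemma D.1(4), Lemma 4.1 applies and gives the matching lower bound. Thus

$$z_K^{t_K}=g_K-(A/A_m)\Lambda+O(\epsilon\Lambda).$$

**The last task.** Consider the two values $(A/A_m+\delta/4)\Lambda$ and $(A/A_m+\delta/2)\Lambda$. Both are at most $(1-\delta/2)\Lambda$. For either value, a neuron is typical and has $g_K$ within $1$ of it with probability at least $m^{-(1-\delta/2)^2-o(1)}$. So with probability $1-o(1)$, both kinds exist for both signs.

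These neurons reach phase $K$ with $b_2=(\delta/4+O(\epsilon))\Lambda$ and $b_1=(\delta/2+O(\epsilon))\Lambda$, and with $\max_{i\le K}|z_i|\le R$. For small $\epsilon$, Lemma 4.2 applies with $h=\delta\Lambda/8$. Corollary D.2 completes the proof. ∎
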